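# Local Minima of Factorized Jacobian Nuclear Norm Regularization Collapse at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarvelis and Solomon propose to regularize the nuclear norm of the Jacobian of $f=g\circ h$ by penalizing the squared Frobenius norms of $Jg$ and $Jh$, on the grounds that the two problems have the same infimum. For matrices and convex losses more is true: at large inner dimension, every local minimum of the factorized problem is global. We show that this guarantee fails completely for non-linear maps. For every compactly supported data density, every twice continuously differentiable loss and every inner dimension, *every* smooth local minimum has zero Jacobian on the data. For densities with full support, a local minimum whose Jacobian has rank $r$ at one point depends on at most $\lfloor 3r/2\rfloor$ linear coordinates of its input, and this bound is sharp. We also find the exact regularization strength above which the constant map is a local minimum. On the Rudin–Osher–Fatemi benchmark this minimum can be worse than the optimum by any factor, and we compute the decoder curvature needed to approach the optimum, with its sharp constant.

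## 1 Introduction

A model for data near a low-dimensional manifold should respond to only a few input directions at each point, and these directions should be free to turn with the manifold. The Jacobian nuclear norm $\|Jf[x]\|_*$ expresses this preference, but it is expensive to evaluate. Scarvelis and Solomon (2024) replace it with the average squared Frobenius norm of the Jacobians of an encoder $h$ and a decoder $g$, where $f=g\circ h$. Their main theorem states that this leaves the infimum of the learning problem unchanged.

Can this equivalence be strengthened from infima to minimizers? The question matters because the factorized problem is non-convex and is solved by local search. In the matrix problem that inspired the method, the infimum is attained, and enough width removes every spurious local minimum.

This work shows that no amount of width gives such a guarantee for non-linear maps. At a local minimum, the encoder and decoder must be balanced at every data point. Balance then forces each direction in which $f$ varies to extend to an entire straight line inside the support of the data. A compact support contains no line, so $f$ cannot vary at all. If the support is the whole space, the lines force a locally low-rank function to be globally low-rank.

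We then determine when collapse is a trap, and what it costs to approach the optimum, on the example that Scarvelis and Solomon use for validation. **Under their assumptions on the data, a local minimum of the factorized problem solves the nuclear norm problem only when that problem is solved by a function with zero Jacobian.**

## 2 Related work

**Factorized nuclear norm penalties.** Rennie and Srebro (2005) replace the nuclear norm of a matrix by the squared Frobenius norms of two factors. Burer and Monteiro (2005) and Bach et al. (2008) study the local minima of such factorizations. For smooth convex losses, a rank-deficient local minimum is global. Every critical point is rank-deficient once the inner dimension exceeds the smaller side of the matrix. Haeffele and Vidal (2017) extend this principle to sums of positively homogeneous networks with matching penalties.

**Jacobian regularization.** The closest work is Scarvelis and Solomon (2024), whose equivalence has since been used by Walker et al. (2026). We know of no earlier description of the local minima of their objective. Poor local minima are known in neighboring settings. Ziyin et al. (2022) show that weight decay creates one at the origin of linear networks with more than one hidden layer, and Zhan et al. (2026) attribute those of autoencoders to non-injective encoders. Our key result describes *all* local minima, for arbitrary losses.

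**Balance and Riemannian foliations.** Balance between weight matrices is well known (see Du et al., 2018). We obtain a pointwise version by using oscillating perturbations, as in the classical Legendre–Hadamard condition. Our straight lines are modeled on the normal geodesics of Riemannian foliations (Reinhart, 1959), although we assume neither constant rank nor an open domain. For the bound $\lfloor 3r/2\rfloor$ we use the classification of Riemannian foliations of Euclidean space by Gromoll and Walschap (2001), Florit et al. (2015) and Sperança and Weil (2020).

## 3 Method

We first fix a weak notion of local optimality. We then describe the pairs that satisfy it, for compact support and for full support, and determine when the constant map is among them.

### 3.1 Preliminaries

Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$ with support $\Omega$, and let $\eta>0$. The loss $\ell(y,x)$ is measurable in $x$ and $C^2$ in $y\in\mathbb R^m$. We assume that $\ell$, $\nabla_y\ell$ and $\nabla_y^2\ell$ are bounded on bounded sets. For smooth maps $f:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^m$, set

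$$E_L(f)=\int \Big[\ell(f(x),x)+\eta\|Jf[x]\|_*\Big]d\mu,$$

$$E_R(g,h)=\int \Big[\ell(g(h(x)),x)+\frac\eta2\Big(\|Jg[h(x)]\|_F^2+\|Jh[x]\|_F^2\Big)\Big]d\mu .$$

Smooth means $C^\infty$. When $\Omega$ is unbounded, we also require that $\mu$ have finite moments of all orders, that $\ell,\nabla_y\ell,\nabla_y^2\ell$ grow at most polynomially, and that each derivative of a smooth map grow at most polynomially.

The inequality $\|UV\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$ gives $E_L(g\circ h)\le E_R(g,h)$. The theorem of Scarvelis and Solomon states that the infima agree when $\Omega$ is compact and $d$ is free. Its published proof mollifies discontinuous maps without controlling the energy created at their jumps, and we do not rely on it.

We call $(g,h)$ **stable** if, for all smooth $\psi$ and $\varphi$, the function $e(t)=E_R(g+t\psi,h+t\varphi)$ satisfies

$$e'(0)=0,\qquad e''(0)\ge0. \tag{1}$$

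Global minimizers are stable, as are local minimizers in any $C^k$ topology or in the $C^\infty$ topology. We call $(g,h)$ **collapsed** if $Jh[x]=0$ and $Jg[h(x)]=0$ for all $x\in\Omega$. The **curvature** $\kappa(g)$ is the Lipschitz constant of $z\mapsto Jg[z]$ in the Frobenius norm.

### 3.2 Our key result

The following theorem requires no convexity and holds for all $n$, $m$ and $d$.

**Theorem 3.1.** *Let $(g,h)$ be stable and let $f=g\circ h$.*

*(a) At every $x\in\Omega$ the factors are balanced:*

$$Jh[x]\,Jh[x]^\top=Jg[h(x)]^\top Jg[h(x)]. \tag{2}$$

*(b) Let $x\in\Omega$ and let $v$ lie in the row space of $Jf[x]$. Then for every $t\in\mathbb R$, the point $x+tv$ lies in $\Omega$ and $v$ lies in the row space of $Jf[x+tv]$.*

*(c) If $\Omega$ contains no straight line, and in particular if $\Omega$ is compact, then $(g,h)$ is collapsed and $f$ is constant on each connected component of $\Omega$.*

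On compact data, therefore, the infimum of $E_R$ is attained only if a collapsed pair attains it. This is caused by the factorization. Appendix A.2 gives a problem on a ball for which $E_L$ has a unique minimizer, and that minimizer is smooth and non-constant. It also shows that absolute continuity of $\mu$ cannot be dropped. The full proof of Theorem 3.1 is in Appendix A.1.

**Proof sketch.**

1. Linear changes of latent coordinates leave $f$ unchanged. Stationarity under them gives (2) on average over $x$.
2. We add ripples of the same high frequency to $g$ and $h$. Their effect on the loss vanishes as the frequency grows, and the second variation upgrades the average identity to a pointwise one.
3. Stationarity in $h$ implies that the vector fields $Jh^\top p$ have locally bounded divergence with respect to $\mu$. Their flows therefore cannot leave $\Omega$.
4. Using (2), we vary $p$ in time so that the flow has constant velocity. Its trajectory is the required line.

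### 3.3 Data with full support

If $\Omega=\mathbb R^n$, non-constant local minima can exist. However, the directions in which they vary have very little freedom to turn.

**Theorem 3.2.** *Let $\Omega=\mathbb R^n$, let $(g,h)$ be stable, and let $f=g\circ h$. Then $Jf$ has the same rank $r$ at every point, and $f=f\circ\Pi$ for an orthogonal projection $\Pi$ with*

$$\operatorname{rank}\Pi\le\lfloor 3r/2\rfloor .$$

*For every $r\ge1$ there is a problem with Gaussian data and squared loss, and a global minimizer of $E_R$ with Jacobian rank $r$, for which no projection of smaller rank will do.*

For example, a stable model with scalar output is a function of one linear feature, however wide its latent space. In contrast, a scalar minimizer of $E_L$ can depend on all $n$ coordinates (Appendix A.2). We prove Theorem 3.2 in Appendix A.3.

### 3.4 When collapse is a local minimum

Theorem 3.1 does not say whether local minima exist. The next result gives a threshold that is independent of the width.

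**Theorem 3.3.** *Let $\Omega$ be compact and suppose that $\operatorname{Var}_\mu(a)\le C_P\int|\nabla a|^2d\mu$ for all smooth scalar functions $a$. Let $\ell$ be convex in $y$ and let $c\in\mathbb R^m$ minimize $\int\ell(c,x)\,d\mu$. Put $q(x)=\nabla_y\ell(c,x)$, $L=\sup_\Omega|q|$ and*

$$\eta_0=\sup\Big\{\Big|\int a\,q\,d\mu\Big| : a \text{ smooth and scalar},\ \int|\nabla a|^2d\mu\le1\Big\}.$$

*Consider a constant pair $g\equiv c$, $h\equiv z_0$ of any inner dimension. If $\eta<\eta_0$, it is not stable. If $\eta>\eta_0$, it is a local minimizer in the topology of $C^2$ convergence on compact sets, and every pair with a smaller objective satisfies*

$$3LC_P\,\kappa(g)>\eta-\eta_0 .$$

The proof is in Appendix A.4. The threshold $\eta_0$ is an $H^{-1}$ norm of the residual, of the kind used by Osher et al. (2003). Optimality of a constant for total variation is instead governed by the larger $G$-norm of Meyer (2001). Spurious minima occur between the two thresholds, as we now show.

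## 4 Validation

Scarvelis and Solomon test their method on the model of Rudin, Osher and Fatemi (1992), with $\ell(y,x)=\frac12(y-\tau(x))^2$ and $\tau$ the indicator of the unit ball. We take $n=2$ and $m=1$. To obtain closed forms, we let $\mu$ be uniform on the centered disc of radius $R>1$ in place of their square. Define

$$\eta_1=\frac{1-R^{-2}}2,\qquad A=1-\frac\eta{\eta_1},\qquad \beta=\frac{R^2+1}{R^2-1},\qquad E_*=\frac{(1-R^{-2})(1-A^2)}{2R^2}.$$

For $0<\eta<\eta_1$, let $c_+(y)=\frac12y^2+\eta\beta y$, let $c_-(y)=\frac12(A-y)^2+\eta(A-y)$, and let

$$\gamma=\int_0^A\frac{\min\{c_+(y),c_-(y)\}}{2\min\{y,A-y\}}\,dy\in(0,\infty).$$

**Theorem 4.1.** *Let $0<\eta<\eta_1$. Then $\inf E_L=\inf E_R=E_*$ for every $d\ge1$, and the following hold.*

*(a) The threshold of Theorem 3.3 is*

$$\eta_0=\frac{\sqrt{2\log R-1+R^{-2}}}{2R}<\eta_1 .$$

*For $\eta_0<\eta<\eta_1$, local minimizers of $E_R$ exist, and all of them have objective $E_*/(1-A^2)$. With $\eta=2\eta_0$, the ratio of this value to $E_*$ tends to infinity as $R\to\infty$.*

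*(b) For fixed $R$ and $\eta$, as $K\to\infty$, uniformly in $d\ge 1$,*

$$\inf_{g,h:\ \kappa(g)\le K}E_R(g,h)=E_*+\frac{2\gamma/R^2+o(1)}{K}.$$

We prove this in Appendix A.5. Part (b) shows what diverges along a minimizing sequence: accuracy $\varepsilon$ requires decoder curvature at least $(2\gamma/R^2-o(1))/\varepsilon$. Width does not even improve the constant. This is not a limit on expressivity, since $h$ is unrestricted and a linear decoder already represents every smooth $f$.

For the disc with the same area as their square $[-10,10]^2$, we obtain $\eta_0\approx0.087$ and $\eta_1\approx0.496$. Both values they report, $\eta=0.1$ and $\eta=0.25$, lie in the spurious range. Their training procedure warms up at $\eta=0.05$, where the constant pair is unstable. The theorem thus suggests a reason for this warmup, although it does not model their finite-difference estimator.

## 5 Applications

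**Training neural networks.** Suppose that an architecture's factors depend continuously in $C^2$ on its weights. In the setting of Theorem 3.3 with $\eta>\eta_0$, any weights that represent the constant pair are then a local minimum of the population objective.

A finite network may have other local minima, because it cannot realize every perturbation. Theorem 3.1 constrains their limits. Let $\Omega$ be compact, fix $d$, and suppose that a sequence $(g_k,h_k)$ satisfies $e_k'(0)\to0$ and $\liminf e_k''(0)\ge0$ for each fixed $(\psi,\varphi)$. If the sequence is bounded in every $C^j$ norm on compact sets, the Arzelà–Ascoli theorem gives each subsequence a smooth limit point. That limit satisfies (1) and is collapsed. Hence either some such norm is unbounded, or $J(g_k\circ h_k)\to0$ uniformly on $\Omega$.

**Unsupervised denoising.** Bounded images corrupted by Gaussian noise have a density with full support. By Theorem 3.2, a stable denoiser with Jacobian rank $r$ at one image sees only a fixed linear projection of its input, of dimension at most $\lfloor3r/2\rfloor$. The same prior could therefore be imposed by a linear bottleneck. This statement concerns exact rank and does not exclude small non-zero singular values.

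**Representation learning.** Scarvelis and Solomon also penalize the encoder of an autoencoder, splitting that encoder into two factors. With a $C^2$ reconstruction network held fixed, the exact-Jacobian version of this objective is $E_R$ with a non-convex loss. For any data density on the pixel cube, Theorem 3.1 shows that the encoder is collapsed at every smooth local minimum.

## 6 Conclusion

The factorized penalty does not inherit the landscape of its matrix counterpart. On compact data its only smooth local minima are collapsed, and they can be arbitrarily poor. On data with full support, low local rank forces low global rank. Neither conclusion depends on the inner dimension.

Our results concern population objectives with exact Jacobians. They do not say that finite training must fail, and Theorem 4.1 exhibits good approximate solutions. In that example, approaching the optimum requires escaping a constant map and letting the decoder's curvature diverge. Whether gradient methods do this efficiently is open.

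## A Proofs

Unless another argument is shown, $g$, $\psi$ and their derivatives are evaluated at $h(x)$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

### A.1 Proof of Theorem 3.1

**The first and second variations.** Put $f_t=(g+t\psi)\circ(h+t\varphi)$ and $B_t=J(g+t\psi)[h+t\varphi]$. Their derivatives at $t=0$ are

$$\dot f=Jg\,\varphi+\psi,\qquad \ddot f=D^2g(\varphi,\varphi)+2J\psi\,\varphi,$$

$$\dot B=D^2g(\varphi,\cdot)+J\psi,\qquad \ddot B=D^3g(\varphi,\varphi,\cdot)+2D^2\psi(\varphi,\cdot).$$

Our standing assumptions allow differentiation under the integral, which gives

$$e'(0)=\int\Big[\nabla_y\ell\cdot\dot f+\eta\langle Jg,\dot B\rangle+\eta\langle Jh,J\varphi\rangle\Big]d\mu, \tag{3}$$

$$e''(0)=\int\Big[\nabla_y^2\ell(\dot f,\dot f)+\nabla_y\ell\cdot\ddot f+\eta\big(\|\dot B\|_F^2+\langle Jg,\ddot B\rangle+\|J\varphi\|_F^2\big)\Big]d\mu. \tag{4}$$

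**Balance on average.** Fix a unit vector $\xi\in\mathbb R^d$ and let

$$M_h(x)=|Jh^\top\xi|^2,\qquad M_g(x)=|Jg\,\xi|^2 .$$

Take $\varphi=(\xi\cdot h)\xi$ and $\psi(z)=-(\xi\cdot z)Jg[z]\xi$. Then $\dot f=0$, $\dot B=-Jg\,\xi\xi^\top$ and $J\varphi=\xi\xi^\top Jh$. Since $e'(0)=0$, equation (3) gives

$$\int(M_h-M_g)\,d\mu=0. \tag{5}$$

**Balance at every point.** Fix a smooth scalar function $a(x)$ and a phase $\alpha$. For $\lambda\ge1$, put $\theta=\lambda\,\xi\cdot h(x)+\alpha$ and take

$$\varphi(x)=\lambda^{-1}a(x)\cos\theta\;\xi,\qquad \psi(z)=\lambda^{-1}\cos(\lambda\,\xi\cdot z+\alpha)\,Jg[z]\xi .$$

Then $\dot f$ and $\ddot f$ are $O(\lambda^{-1})$, and

$$\begin{aligned}
\dot B&=-\sin\theta\;Jg\,\xi\xi^\top+O(\lambda^{-1}),\\
\ddot B&=-2a\cos^2\theta\;Jg\,\xi\xi^\top+O(\lambda^{-1}),\\
J\varphi&=-a\sin\theta\;\xi\xi^\top Jh+O(\lambda^{-1}).
\end{aligned}$$

The implied constants are uniform on compact $\Omega$ and grow at most polynomially in $x$ otherwise. So (4) yields

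$$0\le\int\Big[(M_g+a^2M_h)\sin^2\theta-2aM_g\cos^2\theta\Big]d\mu+O(\lambda^{-1}).$$

Add the inequalities for $\alpha=0$ and $\alpha=\pi/2$, and let $\lambda\to\infty$:

$$\int\big(M_g+a^2M_h-2aM_g\big)\,d\mu\ge0 .$$

Now choose $a=1-s(M_h-M_g)$ with $s>0$. By (5), the inequality becomes

$$-2s\int(M_h-M_g)^2d\mu+s^2\int(M_h-M_g)^2M_h\,d\mu\ge0 .$$

Dividing by $s$ and letting $s\to0$ shows that $M_h=M_g$ $\mu$-almost everywhere. By continuity, this holds on all of $\Omega$. As $\xi$ was arbitrary, (a) follows.

By (2), $Jf^\top Jf=(Jh^\top Jh)^2$ on $\Omega$. Hence $Jf$ and $Jh$ have the same row space there.

**Flows cannot leave the support.** Take $\psi=0$ and $\varphi=u(x)p$ in (3), where $u\in C_c^\infty(\mathbb R^n)$ and $p\in\mathbb R^d$. The only term containing $\nabla u$ is $\eta\,(Jh^\top p)\cdot\nabla u$. Therefore

$$\Big|\int (Jh^\top p)\cdot\nabla u\,d\mu\Big|\le C\,|p|\int|u|\,d\mu, \tag{6}$$

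with a single constant $C$ for all $u$ supported in a given compact set.

Let $p(t)$ be a smooth curve, and let $x(t)$ solve $x'=Jh[x]^\top p(t)$ with $x(0)\in\Omega$. We claim that $x(t)\in\Omega$ wherever it is defined.

Suppose that $x(t_1)\notin\Omega$. Let $\Phi_t$ be the flow of this equation from time $t_1$ to time $t$. Choose a ball $U$ around $x(t_1)$ that is disjoint from $\Omega$ and on which $\Phi_t$ is defined for all $t$ between $0$ and $t_1$. Take $u\in C_c^\infty(U)$ with $u\ge0$ and $u(x(t_1))>0$. Let $u_t=u\circ\Phi_t^{-1}$, extended by zero. These functions are supported in a common compact set and satisfy

$$\partial_tu_t=-(Jh^\top p(t))\cdot\nabla u_t .$$

By (6), the mass $\nu(t)=\int u_t\,d\mu$ satisfies $|\nu'|\le C'\nu$. Since $\nu(t_1)=0$, Grönwall's inequality gives $\nu(0)=0$. But $u_0$ is positive at $x(0)$, which lies in the support of $\mu$, so $\nu(0)>0$. This contradiction proves the claim.

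**Straightening the flow.** Define

$$\mathcal H(z,p)=\tfrac12|Jg[z]p|^2,\qquad \Delta(x,p)=\tfrac12|Jh[x]^\top p|^2-\mathcal H(h(x),p).$$

By (2), $\Delta(\cdot,p)$ vanishes on $\Omega$ for each $p$. So does $\nabla_x\Delta(\cdot,p)$. Otherwise, near some point of $\Omega$, the set $\Omega$ would lie in a smooth hypersurface. By absolute continuity, a neighborhood of that point would have measure zero, which is impossible for a point of the support.

Let $x_0\in\Omega$, and write a given vector in the row space of $Jf[x_0]$ as $v=Jh[x_0]^\top p_0$. Consider the maximal solution of

$$x'=Jh[x]^\top p,\qquad p'=-\nabla_z\mathcal H(h(x),p) \tag{7}$$

starting at $(x_0,p_0)$. By the claim, $x(t)\in\Omega$. Differentiating the first equation gives

$$x''=\Big(\sum_kp_k\nabla^2h_k\Big)Jh^\top p-Jh^\top\nabla_z\mathcal H=\nabla_x\Delta(x,p)=0 .$$

Thus $x(t)=x_0+tv$ and $Jh[x(t)]^\top p(t)=v$.

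It remains to exclude blow-up of $p$. By (2), $|Jg\,p|=|v|$ along the solution. On a bounded time interval, $x(t)$ is bounded, and hence so is $D^2g[h(x(t))]$. On such an interval,

$$|p'|\le C|p|\,|Jg\,p|=C|v|\,|p| .$$

So $p$ stays bounded on bounded intervals, and the solution exists for all $t\in\mathbb R$. This proves (b).

**Collapse.** If $\Omega$ contains no line, (b) forces $Jf=0$ on $\Omega$. Then $Jh=0$ on $\Omega$, and $Jg=0$ on $h(\Omega)$ by (2). The critical values of a $C^\infty$ real function have Lebesgue measure zero (Morse, 1939). Each coordinate of $f$ therefore maps a connected component of $\Omega$ to an interval of measure zero, which is a point. This proves (c). ∎

### A.2 A certificate of optimality, and two examples

We use the standard duality argument for total variation. Let $\ell(y,x)=\frac12|y-\tau(x)|^2$. Suppose that $f_*\in L^2(\mu)$ and a matrix field $Z$ with $\|Z\|_{\rm op}\le1$ satisfy

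$$\int(f_*-\tau)\cdot f\,d\mu=-\eta\int\langle Z,Jf\rangle\,d\mu\qquad\text{for all smooth }f. \tag{8}$$

Set $E_*=\frac12\int(|\tau|^2-|f_*|^2)\,d\mu$. Expanding the squares gives

$$E_L(f)-E_*=\int\Big[\tfrac12|f-f_*|^2+\eta\big(\|Jf\|_*-\langle Z,Jf\rangle\big)\Big]d\mu\ge0. \tag{9}$$

The same identity holds for $E_R$, with the factorized penalty in place of $\|Jf\|_*$.

**A smooth non-constant minimizer of $E_L$.** Let $\mu$ be uniform on the centered ball of radius $4$, or standard Gaussian, and let $\rho$ be its density. Let $f_*(x)=\chi(|x|)$, where $\chi$ is smooth, non-increasing and non-constant, with $\chi'$ supported in $[1,2]$. Choose $\zeta\in C_c^\infty((0,3))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1,2]$. Put

$$Z=-\zeta(|x|)\,x^\top/|x|,\qquad \tau=f_*-\eta\rho^{-1}\operatorname{div}(\rho Z),$$

where the last term is zero outside the support of $Z$. Then (8) holds, and $\langle Z,Jf_*\rangle=\|Jf_*\|_*$. By (9), $f_*$ is the unique minimizer of $E_L$ on $\Omega$. Its Jacobian has rank at most one, and its gradients span $\mathbb R^n$.

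**Absolute continuity is needed.** Let $\mu$ be uniform on the unit circle in $\mathbb R^2$, with unit tangent $T$. Let $\tau(x)=x$ and $c=1-\eta>0$. Integration by parts on the circle gives (8) with $f_*(x)=cx$ and $Z=TT^\top$. Take smooth maps with $h(x)=\sqrt c\,x/|x|$ near the circle and $g(z)=cz/|z|$ near its image. On the circle, $g\circ h=f_*$, and the factorized penalty and $\langle Z,J(g\circ h)\rangle$ both equal $c$. This pair is a global minimizer and is not collapsed.

### A.3 Proof of Theorem 3.2

Write $r(x)=\operatorname{rank}Jh[x]=\operatorname{rank}Jf[x]$.

**The rank is constant along the lines.** Since $\Omega=\mathbb R^n$, every solution of (7) exists for all time. The time-one map is therefore a diffeomorphism of $\mathbb R^n\times\mathbb R^d$. For $v$ in the row space of $Jh[x]$, it maps

$$\{x\}\times\{p:Jh[x]^\top p=v\}\quad\text{onto}\quad\{x+v\}\times\{p:Jh[x+v]^\top p=v\}.$$

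Surjectivity follows by reversing time. These affine spaces have dimensions $d-r(x)$ and $d-r(x+v)$, so $r(x+v)=r(x)$.

**The fibers are manifolds.** Fix $x_0$ and let $N=h^{-1}(h(x_0))$. By (2), $Jh\,Jh^\top$ is constant on $N$. So $Jh$ has the same range, of dimension $r=r(x_0)$, at all points of $N$. Let $\pi$ be the orthogonal projection onto this range. Then (2) gives $Jg[h(x_0)](I-\pi)=0$.

Near any $x\in N$, the set $N'=\{\pi h=\pi h(x_0)\}$ is a manifold of dimension $n-r$. It contains $N$, and its tangent space at $x$ is $\ker Jh[x]$. Let $\sigma(t)$ be a smooth curve in $N'$ starting at $x$, and let $w(t)=h(\sigma(t))-h(x_0)$. Then $w'=(I-\pi)Jh\,\sigma'$, and by (2),

$$\|(I-\pi)Jh[\sigma(t)]\|_F=\|Jg[h(\sigma(t))](I-\pi)\|_F\le C|w(t)| .$$

Grönwall's inequality gives $w\equiv0$. Hence $N=N'$ near $x$.

**The rank is constant everywhere.** Given $x_1\in\mathbb R^n$, let $x$ be a nearest point of the closed set $N$. Then $x_1-x$ is orthogonal to $\ker Jh[x]$, so it lies in the row space of $Jh[x]$. The first step gives $r(x_1)=r(x)=r$.

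**The global rank.** The cases $r=0$ and $r=n$ are immediate. Otherwise, the connected components of the fibers of $h$ form a smooth foliation of $\mathbb R^n$ with leaves of dimension $k=n-r$. By Theorem 3.1(b), a line orthogonal to a leaf at one point is orthogonal to the leaves at all of its points. This is the geodesic characterization of a Riemannian foliation (Reinhart, 1959). We apply the following published result.

> **Classification** (Gromoll and Walschap, 2001; Florit et al., 2015; Sperança and Weil, 2020). Consider a Riemannian foliation of Euclidean $\mathbb R^{k+r}$ with connected $k$-dimensional leaves. After a rigid motion, its leaves are the orbits of an action of $\mathbb R^k$ on $\mathbb R^k\times\mathbb R^r$ of the form $w\cdot(u,y)=(u+w,\phi(w)y)$, where $\phi:\mathbb R^k\to SO(r)$ is a Lie group homomorphism.

Write $\phi(w)=\exp S(w)$, where $S$ is linear and its values are commuting skew-symmetric matrices. Such matrices can be simultaneously reduced to $2\times2$ blocks, so the image of $S$ has dimension at most $\lfloor r/2\rfloor$.

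The function $f$ is constant on leaves. It is therefore invariant under translation by the subspace $\ker S\times\{0\}$, whose codimension is at most $r+\lfloor r/2\rfloor$. Take $\Pi$ to be the projection onto the orthogonal complement of this subspace.

**Sharpness.** We begin with $r=2$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and define $h(u,y)=\Psi(e^{-iu}y)$, where

$$\Psi(w)=\Big(\frac{w}{\sqrt{1+|w|^2}},\ \int_0^{|w|}\sqrt{1-(1+t^2)^{-3}}\,dt\Big)\in\mathbb C\times\mathbb R .$$

The integrand is $t$ times a smooth function of $t^2$, so $\Psi$ is smooth. It is also injective.

Write $e^{-iu}y=se^{i\vartheta}$. On $\mathbb R^3$, the gradients of $s$ and $\vartheta$ are orthogonal, with squared lengths $1$ and $(1+s^2)/s^2$. The vectors $\partial_s\Psi$ and $\partial_\vartheta\Psi$ are orthogonal, with squared lengths $1$ and $s^2/(1+s^2)$. So $Jh$ has singular values $1,1,0$ for $s>0$, and by continuity everywhere.

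The surface $\Psi(\mathbb C)$ has one end, which converges with all derivatives to a unit cylinder. Its nearest-point projection is therefore smooth, with bounded derivatives, on a neighborhood of uniform width. Let $g$ be this projection multiplied by a smooth cutoff of the squared distance to the surface. All derivatives of $g$ and $h$ grow at most polynomially.

Now $f_*:=g\circ h=h$, and $Jg[h(x)]$ is an orthogonal projection of rank two. The factorized penalty equals $2$. Take $\mu$ standard Gaussian with density $\rho$, and put

$$Z=Jh,\qquad \tau=h-\eta\rho^{-1}\operatorname{div}(\rho Z),$$

with the divergence taken row by row. Then (8) holds and $\langle Z,Jf_*\rangle=2$. By (9), $(g,h)$ is a global minimizer of $E_R$.

If $f_*$ is invariant along a direction $(a,b)\in\mathbb R\times\mathbb C$, then so is $e^{-iu}y$. This means that $b-iay=0$ for all $y$, so $a=b=0$. Hence $\Pi$ must have rank three.

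For general $r$, take the Cartesian product of $\lfloor r/2\rfloor$ copies of this example. If $r$ is odd, add one coordinate on which $g$ and $h$ are the identity. The same certificate $Z=Jh$ applies, and the product has no invariant direction in $\mathbb R^{\lfloor3r/2\rfloor}$. ∎

### A.4 Proof of Theorem 3.3

Let $E_0=\int\ell(c,x)\,d\mu$. Optimality of $c$ gives $\int q\,d\mu=0$, and so $\eta_0\le L\sqrt{C_P}$.

**Below the threshold.** If $\eta<\eta_0$, choose $a$ with $\int|\nabla a|^2d\mu\le1$ and a unit vector $b$ with $b\cdot\int aq\,d\mu<-\eta$. Take $\varphi=a\,e_1$ and $\psi(z)=(z-z_0)_1\,b$. Then $f_t=c+t^2ab$, and

$$\tfrac12e''(0)=b\cdot\int aq\,d\mu+\frac\eta2\Big(1+\int|\nabla a|^2d\mu\Big)<0 .$$

**Above the threshold.** Let $\eta>\eta_0$, and let $(g,h)$ be any pair with $\kappa=\kappa(g)<\infty$. Set

$$\bar z=\int h\,d\mu,\qquad u=h-\bar z,\qquad B=Jg[\bar z],$$

$$X^2=\int\|Jh\|_F^2\,d\mu,\qquad Y^2=\int\|Jg\|_F^2\,d\mu .$$

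The Poincaré inequality gives $\int|u|^2d\mu\le C_PX^2$. The triangle inequality in $L^2(\mu)$ then gives $\|B\|_F\le Y+\kappa\sqrt{C_P}\,X$. By the definition of $\eta_0$ and the Cauchy–Schwarz inequality,

$$\Big|\int q\cdot Bu\,d\mu\Big|\le\sum_k|Be_k|\,\Big|\int u_k\,q\,d\mu\Big|\le\eta_0\|B\|_F\,X .$$

Taylor's theorem gives $|g(h)-g(\bar z)-Bu|\le\frac\kappa2|u|^2$. Using convexity of $\ell$ and $\int q\,d\mu=0$, we obtain

$$\begin{aligned}
E_R(g,h)-E_0&\ge\int q\cdot g(h)\,d\mu+\frac\eta2(X^2+Y^2)\\
&\ge-\eta_0XY-\kappa\Big(\eta_0\sqrt{C_P}+\frac{LC_P}2\Big)X^2+\frac\eta2(X^2+Y^2)\\
&\ge\frac{\eta-\eta_0-3LC_P\kappa}2\,X^2+\frac{\eta-\eta_0}2\,Y^2 .
\end{aligned}$$

This is non-negative when $3LC_P\kappa\le\eta-\eta_0$, which proves the curvature bound.

The argument used the Lipschitz bound on $Jg$ only on the convex hull of $h(\Omega)$. It therefore applies whenever $|h-z_0|\le1$ on $\Omega$ and $D^2g$ is small enough on the unit ball around $z_0$. These conditions define a $C^2$ neighborhood of the constant pair. ∎

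**Remark.** The $C^2$ topology cannot be weakened to $C^1$. Suppose that $E_R(g,h)<E_0$, and cut off $g$ so that it has compact support. The pairs $g_t=c+t^2(g(\cdot/t)-c)$, $h_t=th$ converge to a constant pair in $C^1$ as $t\to0$. For $0<t\le1$, convexity bounds their objective by $(1-t^2)E_0+t^2E_R(g,h)<E_0$. Their curvature remains equal to $\kappa(g)$.

### A.5 Proof of Theorem 4.1

**The certificate.** Write $s=|x|$. The mean of $\tau$ is $R^{-2}$. Define

$$\zeta(s)=s\quad(s\le1),\qquad \zeta(s)=\frac{s^{-1}-sR^{-2}}{1-R^{-2}}\quad(1\le s\le R).$$

Then $0\le\zeta\le1$, $\zeta(1)=1$, $\zeta(R)=0$, $\zeta'(1^+)=-\beta$, and

$$\eta_1\operatorname{div}\big(\zeta(s)\,x/s\big)=\tau-R^{-2}. \tag{10}$$

Let $f_*=b_0+A\tau$, where $b_0=(1-A)R^{-2}$, and let $Z=-\zeta(s)\,x^\top/s$. By (10), $f_*-\tau=\eta\operatorname{div}Z$, so (8) holds. The constant in (9) is the value $E_*$ of Section 4. Hence $E_L\ge E_*$, and

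$$E_R(g,h)-E_*=\int\Big[\tfrac12(f-f_*)^2+\eta\Big(\tfrac12\|Jg\|_F^2+\tfrac12\|Jh\|_F^2+\zeta\,\partial_sf\Big)\Big]d\mu. \tag{11}$$

We prove (b) first. It implies that $\inf E_L=\inf E_R=E_*$.

**Reduction to a ray.** Let $\kappa(g)\le K$. On a ray from the origin, use the variable $t=K(s-1)$ and put

$$F=f-b_0,\qquad P=\frac{\|Jg\|_F^2}K,\qquad Q=\frac{|\partial_sh|^2}K,\qquad W=\frac{P+Q}2 .$$

With primes denoting derivatives in $t$, the chain rule and the curvature bound give

$$|F'|\le\sqrt{PQ}\le W,\qquad |P'|\le2\sqrt{PQ}. \tag{12}$$

Let $F_*=A\,\mathbf 1_{t<0}$. Dropping the angular derivative of $h$ from (11) shows that $K(E_R-E_*)$ is at least $2/R^2$ times the average over rays of

$$I_K=\int_{-K}^{K(R-1)}\Big[\tfrac12(F-F_*)^2+\eta K(1-\zeta)W+\eta K\zeta\,(W+F')\Big]\Big(1+\frac tK\Big)dt .$$

All three terms are non-negative. As $K\to\infty$, the function $K(1-\zeta)$ converges locally uniformly to $\omega(t)=\max\{-t,\beta t\}$.

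**The lower bound.** We show that $\liminf I_K\ge\gamma$ for any sequence $K\to\infty$ of smooth triples $(F,P,Q)$ with $P,Q\ge0$ that satisfy (12). This statement does not involve $d$, so the resulting bound is uniform in $d$ and in the ray.

We may pass to a subsequence along which $I_K$ converges to its lower limit, and assume that this limit is finite. On every bounded interval, $F$ is then bounded in $L^2$, and $W+F'\to0$ in $L^1$.

Given $T>0$, choose points $t_-\in[-T-1,-T]$ and $t_+\in[T,T+1]$ at which $F$ is bounded uniformly in $K$. Then

$$\int_{t_-}^{t_+}W\,dt=F(t_-)-F(t_+)+o(1)$$

is bounded. By (12), $F$ and $P$ are bounded in the Sobolev space $W^{1,1}(-T,T)$. Along a diagonal subsequence they converge, in $L^1_{\rm loc}$ and almost everywhere, to limits $F_\infty$ and $P_\infty\ge0$.

By (12), $(\sqrt P-\sqrt Q)^2\le2(W+F')$. The Cauchy–Schwarz inequality therefore gives $P-Q\to0$ in $L^1_{\rm loc}$. So $W$ and $-F'$ both converge to $P_\infty$ in $L^1_{\rm loc}$. In the sense of distributions,

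$$F_\infty'=-P_\infty,\qquad |P_\infty'|\le2P_\infty .$$

Dropping the third term of $I_K$ and applying Fatou's lemma gives

$$\liminf I_K\ge I_\infty:=\int_{\mathbb R}\Big[\tfrac12(F_\infty-F_*)^2+\eta\,\omega P_\infty\Big]dt .$$

Since $I_\infty$ is finite, the non-increasing function $F_\infty$ has limits $A$ at $-\infty$ and $0$ at $+\infty$. Hence $P_\infty$ and $P_\infty'$ are integrable, and $P_\infty$ vanishes at $\pm\infty$. Integrating $|P_\infty'|\le2P_\infty$ from either end gives

$$-F_\infty'=P_\infty\le2\min\{F_\infty,A-F_\infty\}. \tag{13}$$

By Fubini's theorem, $\int_0^\infty tP_\infty\,dt=\int_0^\infty F_\infty\,dt$ and $\int_{-\infty}^0|t|P_\infty\,dt=\int_{-\infty}^0(A-F_\infty)\,dt$. Therefore

$$I_\infty=\int_{-\infty}^0c_-(F_\infty)\,dt+\int_0^\infty c_+(F_\infty)\,dt\ \ge\ \int_{\mathbb R}\min\{c_+,c_-\}(F_\infty)\,dt\ \ge\ \gamma. \tag{14}$$

The last step uses (13) and the substitution $y=F_\infty(t)$.

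**The upper bound.** We use an equipartition profile, following Modica and Mortola (1977). Let

$$G(z)=\int_0^z\max\big\{0,\min\{t,2\sqrt A-t\}\big\}\,dt .$$

Then $G'$ is $1$-Lipschitz and $G'^2=2\min\{G,A-G\}$. Let $y_0\in(0,A)$ be the unique point at which $c_+=c_-$. Let $H$ solve $H'=-G'(H)$ with $G(H(0))=y_0$. Define

$$g(z)=b_0+G(\sqrt K\,z_1),\qquad h(x)=K^{-1/2}H\big(K(|x|-1)\big)\,e_1 .$$

This pair uses one latent coordinate, has no angular dependence, and satisfies $\kappa(g)\le K$. On every ray, $F=G\circ H$ is independent of $K$, and

$$P=Q=W=-F'=2\min\{F,A-F\}.$$

The third term of $I_K$ therefore vanishes. Both $F-F_*$ and $W$ decay exponentially, and $K(1-\zeta)\le\beta|t|$. Dominated convergence gives $I_K\to I_\infty$, evaluated at this $F$. Equality holds in (13), and the choice of $y_0$ gives equality throughout (14). Hence $K(E_R-E_*)\to2\gamma/R^2$.

Finally, we mollify $g$ and $h$ for each fixed $K$. The mollified decoders satisfy $\kappa\le K$ and converge to $g$ in $C^1$. Since $h$ is Lipschitz, the mollified encoders converge to $h$ uniformly and in $H^1(\Omega)$. So their objectives converge to $E_R(g,h)$. This proves (b).

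**The local minima.** Here $c=R^{-2}$ and $q=R^{-2}-\tau$. By (10),

$$\int a\,q\,d\mu=\eta_1\int\zeta\,\partial_sa\,d\mu .$$

The Cauchy–Schwarz bound on this integral is approached by smoothing the radial function with $\partial_sa=\zeta$. Thus

$$\eta_0^2=\eta_1^2\int\zeta^2d\mu=\frac1{2R^2}\Big[\frac{(1-R^{-2})^2}4+\int_1^R\Big(\frac1s-\frac s{R^2}\Big)^2s\,ds\Big]=\frac{2\log R-1+R^{-2}}{4R^2}.$$

Since $\zeta<1$ almost everywhere, $\eta_0<\eta_1$.

The uniform measure on a disc satisfies a Poincaré inequality, so Theorem 3.3 provides a local minimizer when $\eta>\eta_0$. By Theorem 3.1, every local minimizer is collapsed and has $f$ constant on the disc. Stationarity under adding constants to $g$ forces this constant to be $R^{-2}$. The objective is then

$$\tfrac12R^{-2}(1-R^{-2})=\frac{E_*}{1-A^2}.$$

If $\eta=2\eta_0$ and $R\to\infty$, then $\eta/\eta_1\to0$. So $A\to1$ and the ratio $1/(1-A^2)$ diverges. This proves (a). ∎
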